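# Sharp In-Probability Conditions for the Asymptotic Linearity of Cross-Validated Risk Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals based on cross-validation rest on the asymptotic linearity of the cross-validated risk estimator. Theorem 3 of Dudoit and van der Laan (2003) asserts this property for bounded losses under two conditions: the validation proportion $p$ satisfies $p\sqrt n\to\infty$, and the $L_2$ distance between the fitted and optimal losses, averaged over splits, is $o_P(\sqrt p)$. This article shows that the assertion fails when $p\to0$ and finds the condition that should replace it. For bounded losses and balanced splits, with no restriction on $p$, it suffices that the average distance be $o_P(a_n^*)$, where
$$a_n^*=\min\left\{\sqrt{p/\log(e/p)},\ p\,n^{1/4}\right\}.$$
For leave-one-out cross-validation the threshold is $n^{-3/4}$. When $p\to0$, no rate of larger order suffices. The lower bound holds for squared error loss, every balanced splitting scheme, and every distribution with non-atomic covariates and a bounded, noisy outcome. It uses deterministic, permutation-invariant estimators tailored to that distribution. In the same settings we find the thresholds for power means of the distances of orders between one and two, and the worst-case error rate under the original distance condition.

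## 1 Introduction

### 1.1 Motivation

Cross-validation is used both to choose an estimator and to report how well it performs. The second use requires a standard error. The customary one treats the $n$ validation losses as if they were independent. This is justified when the error of the cross-validated risk is asymptotically linear, that is, equal to an average of independent variables up to $o_P(n^{-1/2})$.

An early general result of this kind is Theorem 3 of Dudoit and van der Laan (2003), hereafter DvdL. It allows arbitrary estimators and a validation proportion $p$ tending to zero. Its main hypothesis concerns only the fits produced from the sample at hand: their average distance to the truth must be $o_P(\sqrt p)$. Later results either keep the number of folds bounded (LeDell et al., 2015) or impose conditions on expectations over training samples, such as stability (Austern and Zhou, 2020; Bayle et al., 2020).

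Rates of convergence are often available only in probability, so the form of the DvdL hypothesis is attractive. It raises three questions. Is $\sqrt p$ the right rate? Is the side condition $p\sqrt n\to\infty$ more than a by-product of the proof? What is the corresponding condition for leave-one-out cross-validation?

The answers depend on an effect that mean squared error calculations do not detect. Each fit is independent of its own validation set, but the fits are dependent on one another. An estimator can exploit this dependence so that, for most samples, it departs from the truth mainly on those splits whose validation data favor the departure. Cross-validation remains exactly unbiased, because the compensating errors are concentrated on an event of small probability. A hypothesis stated in probability ignores that event.

### 1.2 Outline

Section 2 introduces the notation and the thresholds. Throughout, losses are bounded and splits are balanced.

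Section 3 proves a finite sample inequality and deduces asymptotic linearity below the thresholds, for every validation set size (Theorem 1).

Section 4 gives matching lower bounds for squared error loss when $p\to0$. They hold for every distribution with non-atomic covariates and a bounded outcome that is not a function of the covariates. Small validation sets are treated by a checksum construction (Theorem 2), and large ones by a construction from a sparse set of points in high dimension (Theorem 3). Together these show that the thresholds are exact (Theorem 4). In particular, under all the hypotheses of the DvdL theorem, the associated confidence interval can have coverage tending to zero (Corollary 1).

Section 5 discusses the scope of the results. Table 1 summarizes the rates.

## 2 Framework for cross-validated performance assessment

### 2.1 Risk and cross-validation

**Model and loss.** Let $X_1,\ldots,X_n$ be independent with distribution $P$ and empirical distribution $P_n$. Write $Qf=\int f\,dQ$. The loss $L(x,\psi')$ takes values in $[0,M]$, for $\psi'$ in a parameter space $\mathbf\Psi$. The parameter $\psi\in\mathbf\Psi$ minimizes the risk, and we set
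$$\theta=PL(\cdot,\psi),\qquad \tau^2=\mathrm{Var}\,L(X,\psi).$$

**Splits.** A split is identified with its validation set $B\subset\{1,\ldots,n\}$, which is random and independent of the data. The symbol $E_B$ denotes averaging over $B$ with the data held fixed. The scheme is *balanced* if, for some $1\le m<n$,
$$|B|=m\quad\text{and}\quad \Pr(i\in B)=p\equiv m/n\quad\text{for every } i.$$
Examples are $V$-fold cross-validation with equal folds, its repeated version, leave-one-out, and the uniform distribution on sets of size $m$. DvdL use balance in identifying the linear term. The empirical distributions of the training and validation sets are $P_B^0$ and $P_B^1$.

**Estimators.** An estimator $\hat\Psi$ is a measurable mapping from empirical distributions to $\mathbf\Psi$. It is thus deterministic, and it sees neither the order of the observations nor their fold labels. Put $\psi_B=\hat\Psi(P_B^0)$. The cross-validated risk estimator and its target are
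$$\hat\theta_n=E_BP_B^1L(\cdot,\psi_B),\qquad \tilde\theta_n=E_BPL(\cdot,\psi_B).$$

**Asymptotics.** Limits are taken as $n\to\infty$ in an infinite set of integers. The distribution and the loss are fixed. The scheme and the estimator may depend on $n$. Section 4.4 explains how to obtain a counterexample with a single estimator mapping.

### 2.2 Remainder and loss distances

Define
$$f_B=L(\cdot,\psi_B)-L(\cdot,\psi),\qquad \sigma_B=(Pf_B^2)^{1/2},\qquad T_B=(P_B^1-P)f_B.$$
Balance gives $E_BP_B^1=P_n$. Hence
$$\sqrt n(\hat\theta_n-\tilde\theta_n)=U_n+\sqrt n\,R_n,\tag{1}$$
where
$$U_n=\sqrt n(P_n-P)L(\cdot,\psi)\Rightarrow N(0,\tau^2),\qquad R_n=E_BT_B.$$
*Asymptotic linearity* means that $\sqrt nR_n\to0$ in probability. Note that $E[R_n]=0$ for every estimator.

For $1\le q\le2$, let
$$S_{n,q}=(E_B\sigma_B^q)^{1/q}.$$
Theorem 3 of DvdL asserts asymptotic linearity when $p\sqrt n\to\infty$ and
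$$S_{n,1}=o_P(\sqrt p).\tag{H}$$
Hypothesis (H) is their Equation (40). The stronger condition $S_{n,2}=o_P(\sqrt p)$ is their Equation (42).

Their proof bounds the conditional mean of $|T_B|$ given the training set. It then uses the average of these conditional means as a bound on $E_B|T_B|$. For one split, the conditional Markov inequality justifies such a step. For a growing number of splits, the conditioning $\sigma$-fields are distinct and not nested, so neither that inequality nor its martingale counterpart (Lenglart, 1977) applies.

### 2.3 Thresholds

Set
$$\ell=\log(e/p),\qquad \lambda=p\sqrt n=m/\sqrt n.$$
The thresholds are
$$a^*_{n,1}=\min\left\{\sqrt{p/\ell},\ \lambda n^{-1/4}\right\},\qquad
a^*_{n,q}=\min\left\{\sqrt p,\ \lambda^{1/q}n^{-1/4}\right\}\quad(1<q\le2).\tag{2}$$
Since $\sqrt p=\lambda^{1/2}n^{-1/4}$, we have $a^*_{n,2}=\sqrt p$. The size of the remainder under (H) is governed by
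$$w_n=\max\left\{\sqrt\ell,\ \lambda^{-1/3}\right\}.\tag{3}$$

## 3 Upper bounds for general loss functions

The sufficient conditions come from splitting $|T_B|$ at a level determined by $\sigma_B$. The part below this level is bounded sample by sample. The part above it is bounded in expectation, uniformly over fits. We use two classical inequalities; see Lemma 1 of DvdL and Rosenthal (1970).

**Lemma 1 (Bernstein's and Rosenthal's inequalities).** *Let $|f|\le M$ and $\mathrm{Var}f(X)\le\sigma^2$. Let $T$ be the mean of $m$ independent copies of $f(X)-Pf$. For $x>0$ and $k\ge2$,*
$$\Pr(|T|>x)\le2\exp\left(-\frac{mx^2}{2\sigma^2+4Mx/3}\right),\qquad
E|T|^k\le C_k\left\{\left(\frac{\sigma}{\sqrt m}\right)^k+\frac{M^{k-2}\sigma^2}{m^{k-1}}\right\}.$$

**Theorem 1.** *Consider any distribution $P$ and any estimator $\hat\Psi$.*

**Assumptions.** *The loss takes values in $[0,M]$ and the scheme is balanced.*

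**Finite sample result.** *For each $t\ge1$ there is a random variable $\Delta_t\ge0$ such that*
$$\sqrt n|R_n|\le\frac{tS_{n,1}}{\sqrt p}+\Delta_t,\qquad
E\Delta_t\le E\min\left\{\frac{S_{n,1}}{\sqrt p},\ M\left(\frac{4e^{-t^2/4}}{\sqrt p}+\frac7{\lambda t^2}\right)\right\}.\tag{4}$$

**Asymptotic results.**

*(a) If $S_{n,q}=o_P(a^*_{n,q})$ for some fixed $q\in[1,2]$, then asymptotic linearity holds.*

*(b) Under (H), $\sqrt nR_n=o_P(w_n)$.*

Part (a) confirms the DvdL theorem when $p$ is bounded away from zero. It also shows that their Equation (42) is sufficient for every $p$, including leave-one-out. The proof needs the following tail estimate.

**Lemma 2.** *In the setting of Lemma 1, suppose that $\sigma\le M$. For $t\ge1$,*
$$E\left(|T|-\frac{t\sigma}{\sqrt m}\right)_+\le M\left(\frac{4e^{-t^2/4}}{\sqrt m}+\frac7{mt^2}\right).$$

**Proof of Lemma 2.** We may assume $\sigma>0$. Put $s=t\sigma/\sqrt m$ and $u=ms/M$.

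If $u\le1$, then
$$E(|T|-s)_+\le \frac{ET^2}{s}\le \frac{s}{t^2}\le \frac{M}{mt^2}.$$

If $1<u\le t^2$, we use $ET^4\le3\sigma^4/m^2+4M^2\sigma^2/m^3$ to get
$$E(|T|-s)_+\le\frac{ET^4}{s^3}\le\frac Mm\left(\frac{3u}{t^4}+\frac4{ut^2}\right)\le\frac{7M}{mt^2}.$$

If $u>t^2$, we use Bernstein's inequality in the form
$$\Pr(|T|>x)\le2e^{-mx^2/(4\sigma^2)}+2e^{-3mx/(8M)}.$$
Integration over $x>s$ gives
$$E(|T|-s)_+\le\frac{4\sigma}{t\sqrt m}e^{-t^2/4}+\frac{16M}{3m}e^{-3t^2/8}.$$
Since $e^{-x}\le1/(ex)$ for $x>0$, the last term is at most $7M/(mt^2)$. □

**Proof of Theorem 1.**

**Finite sample result.** Let
$$\Delta_t=\sqrt n\,E_B\left(|T_B|-t\sigma_B/\sqrt m\right)_+.$$
The first inequality in (4) is immediate. Given $B$ and the training set, $f_B$ is fixed and the validation observations are independent with law $P$. The conditional mean of the positive part is therefore at most $\sigma_B/\sqrt m$, and also at most the bound in Lemma 2. Taking expectations, and using the concavity of the minimum to move $E_B$ inside it, gives the second inequality.

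**Asymptotic result (a), $q=1$.** For $K\ge2$ and $t\ge K\sqrt\ell$,
$$p^{-1/2}e^{-t^2/4}\le e^{\ell/2-K^2\ell/4}\le e^{-K^2/8}\le3/K^2.\tag{5}$$
Take $t=K\max\{\sqrt\ell,\lambda^{-1/2}\}=K\sqrt p/a^*_{n,1}$. Then
$$\sqrt n|R_n|\le KS_{n,1}/a^*_{n,1}+\Delta_t,\qquad E\Delta_t\le19M/K^2.$$
Apply Markov's inequality, let $n\to\infty$, and then let $K\to\infty$.

**Asymptotic result (a), $1<q\le2$.** Fix $\eta,\epsilon\in(0,1]$ and $k=\max\{3,q/(q-1)\}$. For a given split and training set, put
$$y=\frac{\sigma_B}{\epsilon a^*_{n,q}},\qquad s_B=\frac{\eta(1+y^q)}{\sqrt n},\qquad u=\frac{ms_B}M\ge\frac{\eta\lambda y^q}M.$$
From $a^*_{n,q}\le\sqrt p$ and $q(k-1)\ge k$ we obtain
$$\frac{(\sigma_B/\sqrt m)^k}{s_B^{k-1}}\le\frac{\epsilon^k\eta^{1-k}}{\sqrt n}\cdot\frac{y^k}{(1+y^q)^{k-1}}\le\frac{\epsilon^k\eta^{1-k}}{\sqrt n}.$$
From $a^*_{n,q}\le\lambda^{1/q}n^{-1/4}$ we obtain
$$\sigma_B^2\le\frac{\epsilon^2}{\sqrt n}\left(\frac{Mu}\eta\right)^{2/q}.$$

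Consider the conditional mean of $(|T_B|-s_B)_+$. When $u\le1$, the second moment bounds it by $\sigma_B^2/(Mu)$. When $u>1$, Rosenthal's inequality bounds it by
$$C_k\left\{\frac{\epsilon^k\eta^{1-k}}{\sqrt n}+\frac{\sigma_B^2}{Mu^{k-1}}\right\}.$$
Because $1\le2/q\le k-1$, it is in both cases at most $C\epsilon^2/\sqrt n$, where $C$ depends only on $q$, $M$ and $\eta$.

On the other hand,
$$\sqrt n\,E_Bs_B=\eta\left\{1+\left(\frac{S_{n,q}}{\epsilon a^*_{n,q}}\right)^q\right\}\le2\eta$$
with probability tending to one. Thus $\limsup_n\Pr(\sqrt n|R_n|>3\eta)\le C\epsilon^2/\eta$. Now let $\epsilon\to0$.

**Asymptotic result (b).** Take $t=Kw_n$ in (4). The first term is $o_P(w_n)$ by (H). By (5) and $1/\lambda\le w_n^3$, we have $E\Delta_t\le19Mw_n/K^2$. The conclusion follows as in the case $q=1$. □

**Previous results on sufficient conditions.** The conditional Markov argument is standard for a bounded number of splits; see Lemma 6.1 of Chernozhukov et al. (2018). For a growing number of folds, the closest result is Theorem 3 of Bayle et al. (2020). For bounded losses and a non-degenerate limit variance, their condition asks that the standard deviation of $f_B$ have *expectation* $o(\sqrt p)$.

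The proof above uses only $\mathrm{Var}_Pf_B\le\sigma_B^2\le M^2$, so (4) remains true with standard deviations. Taking $t=1$ then recovers that sufficient condition. Larger values of $t$ give conclusions in cases where it fails because of rare samples. Central limit theorems under stability or locality assumptions are given by Austern and Zhou (2020), Bayle et al. (2020, Theorem 2) and Fava (2026).

## 4 Lower bounds for the quadratic loss function

All the constructions in this section take place in the following setting.

**Assumption A.** The observation is $X=(W,Y)$, where $W$ is a Euclidean random vector with a non-atomic distribution and $|Y|\le1$. The space $\mathbf\Psi$ consists of the measurable functions of $W$ bounded in absolute value by $2$. The loss is $L(X,\psi')=(Y-\psi'(W))^2$, the optimal risk $\theta$ is positive, and the scheme is balanced.

Thus $M=9$ and $\psi(W)=E[Y\mid W]$. The residual $\varepsilon=Y-\psi(W)$ satisfies $|\varepsilon|\le2$ and $E\varepsilon^2=\theta$. The estimators below are built for the given $P$, and constants may depend on $P$. For the finitely many $n$ at which a construction is undefined, the estimator returns $\psi$.

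The next lemma lets us treat all balanced schemes together. It is a form of Hoeffding's (1948) variance bound; see also Madiman and Barron (2007).

**Lemma 3.** *If $g$ is a symmetric, square-integrable function of $m$ observations and the scheme is balanced, then*
$$\mathrm{Var}\left[E_B\,g(X_i:i\in B)\right]\le p\,\mathrm{Var}\,g(X_1,\ldots,X_m).$$

**Proof of Lemma 3.** The Hoeffding decomposition is $g(X_i:i\in B)-Eg=\sum_{\emptyset\ne I\subset B}g_I$. The terms $g_I$ are orthogonal and, by symmetry, do not depend on $B$. Let $\pi_I=\Pr(I\subset B)$, which is at most $p$. The variance on the left equals
$$\sum_I\pi_I^2Eg_I^2\le p\sum_I\pi_IEg_I^2=p\,\mathrm{Var}\,g.$$
□

### 4.1 Small validation sets

The first estimator either returns $\psi$ or bets that the validation set contains an observation of a rare type. A checksum ensures that, outside one event of small probability, it bets only when such an observation is present.

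**Theorem 2.** *Consider numbers $\alpha=\alpha_n>0$ and integers $J=J_n$.*

**Assumptions.** *Assumption A holds, $m\alpha\to0$, $J\to\infty$, and $J^3=o(n\alpha)$.*

**Asymptotic result.** *There are a constant $c_0>0$, depending only on $P$, and an estimator such that, for every $q\in[1,2]$,*
$$S_{n,q}=O_P\left((m\alpha)^{1/q}\sqrt\alpha\right)\qquad\text{and}\qquad \Pr(R_n\le-c_0\alpha/J)\to1.$$

**Proof of Theorem 2.**

**Construction.** Since $E\varepsilon=0$ and $\theta>0$, we have $\Pr(\varepsilon>0)>0$. Hence, for some $c\in(0,1]$, the set
$$\{w:\Pr(\varepsilon\ge c\mid W=w)\ge c\}$$
has positive probability. For large $n$, choose a subset $D$ of it with $\Pr(W\in D)=\alpha$.

Call an observation *marked* if $W\in D$ and $\varepsilon\ge c$. This event has probability $\beta\in[c\alpha,\alpha]$. By non-atomicity, partition $D$ into sets $D_1,\ldots,D_J$ such that $\Pr(W\in D_j,\ \varepsilon\ge c)=\beta/J$. Put $h(X)=j$ if $X$ is marked and $W\in D_j$, and put $h(X)=0$ if $X$ is not marked. Sums of values of $h$ are taken modulo $J+1$. Define
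$$\psi_B=\begin{cases}\psi+c\,\mathbf 1_D,&\text{if }\sum_{i\notin B}h(X_i)=0,\\ \psi,&\text{otherwise.}\end{cases}$$

Let $H=\sum_{i\le n}h(X_i)$ and $H_B=\sum_{i\in B}h(X_i)$. Then
$$f_B=\mathbf 1\{H_B=H\}\,f,\qquad f=(c^2-2c\varepsilon)\mathbf 1_D(W).$$
We have $Pf\ge0$ and $Pf^2\le25\alpha$, and $f\le-c^2$ at every marked observation.

**The exceptional event.** Put $r=1-\beta(J+1)/J$, which lies in $(0,1)$ for large $n$. The law of $h(X)$ is a mixture of the point mass at zero, with weight $r$, and the uniform law modulo $J+1$. A sum of $k$ independent copies is therefore the same mixture with weight $r^k$. In particular,
$$\Pr(H=0)\le e^{-cn\alpha}+1/(J+1)\to0.$$

**Loss distances.** If $H\ne0$, then $f_B$ vanishes unless $B$ contains a marked observation. On this event,
$$S_{n,q}^q\le(25\alpha)^{q/2}\,E_B\#\{i\in B:X_i\text{ is marked}\}.$$
The last factor has mean $m\beta\le m\alpha$. Markov's inequality gives the first claim.

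**Remainder.** On $\{H=j\}$ the remainder $R_n$ equals
$$Q_j=E_B\left[\mathbf 1\{H_B=j\}(P_B^1-P)f\right].$$
Fix $j\ne0$. By symmetry,
$$EQ_j=E\left[\mathbf 1\{h(X_1)+\cdots+h(X_m)=j\}\,(f(X_1)-Pf)\right].$$
Apply the mixture representation to $h(X_2)+\cdots+h(X_m)$. The uniform component contributes zero, because $f-Pf$ is centered. Since $r^{m-1}\ge1-2m\alpha\to1$, for large $n$,
$$EQ_j=r^{m-1}E\left[\mathbf 1\{h(X)=j\}(f(X)-Pf)\right]\le-\frac{r^{m-1}c^2\beta}J\le-\frac{c^3\alpha}{2J}.$$
Lemma 3 gives $\mathrm{Var}\,Q_j\le p\cdot25\alpha/m=25\alpha/n$. By Chebyshev's inequality and a union bound,
$$\Pr\left(\max_{1\le j\le J}Q_j>-\frac{c^3\alpha}{4J}\right)\le\frac{400J^3}{c^6n\alpha}\to0.$$
This proves the second claim, with $c_0=c^3/4$. □

**Previous results for checksum estimators.** Parity rules are classical examples of poor behavior of leave-one-out cross-validation (Kearns and Ron, 1999). The device of letting most participants abstain, so that wrong guesses coincide on a rare event, comes from the hat game of Ebert (1998) and its solution by covering codes (Lenstra and Seroussi, 2002). Here the participants are the splits. They must share one symmetric rule, and the event on which they bet is rare.

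### 4.2 Large validation sets

When $p\sqrt n\to\infty$, the restriction $m\alpha\to0$ makes the remainder in Theorem 2 too small to matter. We replace the rare observation by a deviation of a $d$-dimensional validation score. The gain is a factor $\sqrt d$, and $d$ can be of order $\log(1/p)$.

**Theorem 3.** *Consider integers $d=d_n$ and numbers $b=b_n$.*

**Assumptions.** *Assumption A holds, and*
$$d\to\infty,\qquad e^{20d}\le\min\{m,1/p\},\qquad 0<b\le e^d.\tag{6}$$

**Asymptotic results.** *There is an estimator, all of whose values lie within $e^{-d}$ of $\psi$ in the supremum norm, such that*
$$S_{n,1}=O_P\left(b\sqrt{p/d}\right),\qquad E[S_{n,2}^2]=o\left(b^2p\,e^{4d}\right),\tag{7}$$
*and*
$$\left(U_n,\ \frac{\sqrt nR_n}b\right)\Rightarrow\left(\tau Z_1,\ -\frac\pi{2Z_2^2}\right),\tag{8}$$
*where $Z_1$ and $Z_2$ are independent standard normal variables.*

We use the following normal approximation of Zhai (2018). Here and below, $|\cdot|$ is the Euclidean norm.

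**Lemma 4.** *Let $G_1,\ldots,G_m$ be independent and identically distributed in $\mathbb R^d$, with mean zero, identity covariance, and $|G_i|\le\beta$. Then $\xi=m^{-1/2}\sum_iG_i$ can be coupled with $Z\sim N(0,I_d)$ so that*
$$\left(E|\xi-Z|^2\right)^{1/2}\le C\beta\sqrt d\,(1+\log m)/\sqrt m,$$
*where $C$ is an absolute constant.*

**Proof of Theorem 3.** We first let the estimator depend on an auxiliary random set $\mathcal C$. The last step fixes this set.

**Construction.** By non-atomicity, partition the covariate space into sets $D_1,\ldots,D_d$ with $E[\varepsilon^2\mathbf 1\{W\in D_j\}]=\theta/d$. For $w\in D_j$, let $\phi(w)$ be $\sqrt{d/\theta}$ times the $j$th coordinate vector. The score $G(X)=\varepsilon\phi(W)$ has mean zero, identity covariance, and norm at most $2\sqrt{d/\theta}$. Put
$$z_B=\frac1{\sqrt m}\sum_{i\notin B}G(X_i),\qquad \xi_B=\frac1{\sqrt m}\sum_{i\in B}G(X_i),\qquad z_0=z_B+\xi_B.$$
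The vector $z_0$ does not depend on the split.

Let $\mathcal C$ be a homogeneous Poisson process in $\mathbb R^d$, independent of the data and of $B$. Choose its intensity $\rho$ so that a ball of radius $2\sqrt d$ contains one point on average. For $d\ge2$,
$$\rho=\frac{(d/2)!}{(4\pi d)^{d/2}}\le(8\pi)^{-d/2}.$$
Define
$$\chi(u)=u\,e^{-|u|^2/2},\qquad F(z)=2^{d/2}e^d\sum_{y\in\mathcal C}\chi(z-y),\qquad \kappa=\frac{b\sqrt p}d.$$
Almost surely, the series converges locally uniformly. The estimator is
$$\psi_B=\psi+\langle v_B,\phi\rangle,\qquad v_B=\kappa F(z_B)\,\mathbf 1\left\{\kappa|F(z_B)|\le e^{-d}\sqrt{\theta/d}\right\}.\tag{9}$$
It is a symmetric function of the training observations, and $\|\psi_B-\psi\|_\infty\le e^{-d}$.

**Moments of the field.** Both $|\chi(u)|$ and the operator norm of the derivative of $\chi$ at $u$ are bounded by $\bar\chi(u)=(1+|u|^2)e^{-|u|^2/2}$. Moreover,
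$$\bar\chi\le2,\qquad \rho\int\bar\chi\le(1+d)2^{-d}\le1.$$
The sum of $\bar\chi$ over the Poisson process thus has mean at most one and second moment $\rho\int\bar\chi^2+(\rho\int\bar\chi)^2\le3$. It follows that, for fixed $z$ and $z'$,
$$E|F(z)|^2\le3\cdot2^de^{2d}\le e^{4d},\qquad E|F(z)-F(z')|\le e^{2d}|z-z'|.\tag{10}$$

**Reduction to the linear term.** We have $f_B=-2\langle v_B,G\rangle+\langle v_B,\phi\rangle^2$. For large $n$, the truncation in (9) gives
$$\sigma_B\le2|v_B|+(d/\theta)|v_B|^2\le3\kappa|F(z_B)|.\tag{11}$$
Also,
$$\sqrt n\,T_B=-\frac2{\sqrt p}\langle v_B,\xi_B\rangle+\sqrt n(P_B^1-P)\langle v_B,\phi\rangle^2.$$
Given $\mathcal C$, $B$ and the training set, the last term is centered, with standard deviation at most $p^{-1/2}(d/\theta)\kappa^2|F(z_B)|^2$. The truncation error satisfies
$$|v_B-\kappa F(z_B)|\le e^d\sqrt{d/\theta}\,\kappa^2|F(z_B)|^2.$$
Apply (10) conditionally on the data and $B$, and use $E|\xi_B|\le\sqrt d$. By (6),
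$$E\left|\frac{\sqrt nR_n}b+\frac2dE_B\langle\xi_B,F(z_B)\rangle\right|
\le\frac{Cd\kappa^2e^{5d}}{b\sqrt p}\le Ce^{-4d}.\tag{12}$$

**Averaging over splits.** Let $\Pi=z_0-\mathcal C$. Conditionally on the data, $\Pi$ is a Poisson process with intensity $\rho$. Consequently, *$\Pi$ is independent of the data*. Furthermore,
$$F(z_B)=F_\Pi(\xi_B),\qquad\text{where}\quad F_\Pi(\zeta)=2^{d/2}e^d\sum_{u\in\Pi}\chi(u-\zeta).$$
The field $F_\Pi$ also satisfies (10).

Condition on $\Pi$ and apply Lemma 3 to $\langle\xi_B,F_\Pi(\xi_B)\rangle$ and to $|F_\Pi(\xi_B)|$. Their averages over $B$ differ from their conditional means given $\Pi$ by variables with second moments at most $pde^{4d}\to0$.

Next take the coupling $(\xi,Z)$ of Lemma 4, independently of $\Pi$. By (6),
$$\delta\equiv\left(E|\xi-Z|^2\right)^{1/2}\le Cd\,m^{-1/4}\le Cd\,e^{-5d}.$$
Equation (10) yields
$$E|F_\Pi(\xi)-F_\Pi(Z)|\le e^{2d}\delta,$$
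$$E\left|\langle\xi,F_\Pi(\xi)\rangle-\langle Z,F_\Pi(Z)\rangle\right|\le e^{2d}\delta\,(1+\sqrt d).$$
Both bounds tend to zero. Writing $E_Z$ for integration over $Z$ alone, we have shown that
$$\begin{aligned}
E_B\langle\xi_B,F(z_B)\rangle&=E_Z\langle Z,F_\Pi(Z)\rangle+o_P(1),\\
E_B|F(z_B)|&=E_Z|F_\Pi(Z)|+o_P(1).
\end{aligned}\tag{13}$$

**Gaussian integrals.** The product of $e^{-|u-\zeta|^2/2}$ and the standard normal density at $\zeta$ equals $2^{-d/2}e^{-|u|^2/4}$ times the $N(u/2,I_d/2)$ density at $\zeta$. Under the latter law,
$$E\langle\zeta,u-\zeta\rangle=\frac{|u|^2}4-\frac d2,\qquad E|u-\zeta|^2=\frac{|u|^2}4+\frac d2.$$

List the points $u_1,u_2,\ldots$ of $\Pi$ by increasing norm, and set $\Gamma_k=\{|u_k|/(2\sqrt d)\}^d$. By the choice of $\rho$, the $\Gamma_k$ are the arrival times of a unit-rate Poisson process on $(0,\infty)$. Their joint law does not depend on $n$. Put $\omega_k=\exp\{-d(\Gamma_k^{2/d}-1)\}$. Termwise integration, justified by the integrability of $\bar\chi$, gives
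$$\begin{aligned}
\frac2dE_Z\langle Z,F_\Pi(Z)\rangle&=\sum_k\omega_k\left(2\Gamma_k^{2/d}-1\right),\\
\frac1{\sqrt d}E_Z|F_\Pi(Z)|&\le\sum_k\omega_k\left(\Gamma_k^{2/d}+\tfrac12\right)^{1/2}.
\end{aligned}\tag{14}$$

For a fixed sequence $(\Gamma_k)$, we have $\omega_k\le\Gamma_k^{-2}$, and $\omega_k\to\Gamma_k^{-2}$ as $d\to\infty$. Also $\Gamma_k^{2/d}\le1+\sqrt{\Gamma_k}$ for $d\ge4$. Since $\Gamma_k/k\to1$ almost surely, dominated convergence applies. The two series in (14) are therefore $\Sigma+o_P(1)$ and $\sqrt{3/2}\,\Sigma+o_P(1)$, respectively, where
$$\Sigma=\sum_k\Gamma_k^{-2}.$$
For $s\ge0$, the Laplace functional of the Poisson process gives
$$Ee^{-s\Sigma}=\exp\left\{-\int_0^\infty\left(1-e^{-s/x^2}\right)dx\right\}=e^{-\sqrt{\pi s}}.$$
As $Ee^{-s/Z_2^2}=e^{-\sqrt{2s}}$, the variable $\Sigma$ has the law of $\pi/(2Z_2^2)$.

Let $\Sigma_n$ be the part of the series for $\Sigma$ with $\Gamma_k\le2^d$. Then $\Sigma-\Sigma_n=o_P(1)$. By (10)–(14), the variable
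$$\Lambda_n=\min\left\{1,\ \left|\frac{\sqrt nR_n}b+\Sigma_n\right|+\left(\frac{S_{n,1}}{b\sqrt{p/d}}-4\Sigma_n\right)_+\right\}+\frac{S_{n,2}^2}{b^2p\,e^{4d}}$$
satisfies $E\Lambda_n\to0$. Since $\Sigma_n$ is independent of the data, we also have
$$(U_n,\Sigma_n)\Rightarrow\left(\tau Z_1,\ \pi/(2Z_2^2)\right).$$

**Fixing the auxiliary set.** The variable $\Sigma_n$ depends only on the points of $\mathcal C$ within distance $4\sqrt d$ of $z_0$. Draw a second, independent sample, and define $z_0'$, $U_n'$ and $\Sigma_n'$ from it with the same $\mathcal C$.

The first coordinate of $\sqrt p(z_0-z_0')$ converges in law to $N(0,2)$ by Lindeberg's theorem, since $|G|\le2\sqrt{d/\theta}=o(\sqrt n)$. As $pd\to0$, it follows that
$$\Pr\left(|z_0-z_0'|>8\sqrt d\right)\to1.$$
Given two samples for which this event occurs, $\Sigma_n$ and $\Sigma_n'$ use disjoint regions of the Poisson process. They are then independent, and each has its unconditional law. Hence, for bounded continuous $g$,
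$$E\left[\left(E[g(U_n,\Sigma_n)\mid\mathcal C]\right)^2\right]
=E\left[g(U_n,\Sigma_n)g(U_n',\Sigma_n')\right]
=\left(Eg(U_n,\Sigma_n)\right)^2+o(1).$$

Let $(g_j)$ be a countable convergence-determining family of continuous functions on $\mathbb R^2$, bounded by one. The preceding display shows that
$$E[\Lambda_n\mid\mathcal C]+\sum_j2^{-j}\left|E[g_j(U_n,\Sigma_n)\mid\mathcal C]-Eg_j\left(\tau Z_1,\frac\pi{2Z_2^2}\right)\right|$$
has mean tending to zero. For each $n$, fix a realization of $\mathcal C$ for which $F$ is well defined and this quantity does not exceed its mean. The estimator (9) is then deterministic and satisfies (7) and (8). □

**Previous results for many folds.** Nachum et al. (2025, 2026) study lower bounds on the mean squared error of $V$-fold cross-validation, including examples of order $V/n$. Since $E[nR_n^2]\le E[S_{n,2}^2]/p$, comparisons of second moments cannot reveal a threshold below $\sqrt p$. He and Yan (2026) obtain non-normal limits for cross-fitted heterogeneity tests with a fixed number of folds. For the risk estimator considered here, Theorem 1 excludes such limits under (H) when the number of folds is fixed.

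The passage from sums of exponentials to stable laws is familiar from the random energy model (Derrida, 1981; Ben Arous et al., 2005). Biroli and Mézard (2024) use it for sums of kernels in high dimension. The series for $\Sigma$ is of the type studied by LePage et al. (1981).

### 4.3 Sharpness for every vanishing validation proportion

**Theorem 4.** *Let $q\in[1,2]$, and let $(a_n)$ and $(\epsilon_n)$ be positive sequences.*

**Assumptions.** *Assumption A holds and $p\to0$.*

**Threshold result.** *If $a_n/a^*_{n,q}\to\infty$, then there is an estimator such that*
$$S_{n,q}=o_P(a_n)\qquad\text{and}\qquad\sqrt n(\hat\theta_n-\tilde\theta_n)\xrightarrow{P}-\infty.$$
*Consequently, the condition $S_{n,q}=o_P(a_n)$ implies asymptotic linearity for all estimators if and only if $a_n=O(a^*_{n,q})$.*

**Rate result.** *If $\epsilon_n\to0$, then there is an estimator that satisfies (H) and*
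$$\frac{\sqrt nR_n}{\epsilon_nw_n}\xrightarrow{P}-\infty.$$

**Proof of Theorem 4.** We may divide the sample sizes into finitely many classes and use a different construction on each infinite class.

Put $d_*=\lfloor\log(1/p)/60\rfloor$, so that $d_*/\ell\to1/60$. Note that $p\ge1/n$ and $\ell\le\log(en)$. If $\lambda\ge\ell^{-3/2}$, then for large $n$ we have $m=\lambda\sqrt n\ge n^{1/3}\ge p^{-1/3}$. In that case $d=d_*$ is admissible in (6).

**Threshold result.** Let $g_n=a_n/a^*_{n,q}$. Decreasing $a_n$ if necessary, we may assume that $1\le g_n\le n^{1/4}$ for large $n$. By (1), it suffices to make $\sqrt nR_n$ tend to $-\infty$ in probability.

*Case 1: $q=1$ and $\lambda\le1/\ell$, or $q>1$ and $\lambda\le1/g_n$.* Here $\lambda\to0$ and $a^*_{n,q}=\lambda^{1/q}n^{-1/4}$. Choose $J\to\infty$ so slowly that $J^2\lambda\to0$ and $J^3/g_n\to0$. Theorem 2 applies with $\alpha=J^2/\sqrt n$. It gives
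$$S_{n,q}=O_P(J^3a^*_{n,q})=o_P(a_n),\qquad \Pr(\sqrt nR_n\le-c_0J)\to1.$$

*Case 2: $q=1$ and $\lambda>1/\ell$.* Here $a^*_{n,1}=\sqrt{p/\ell}$. Apply Theorem 3 with $d=d_*$ and $b=\min\{\sqrt{g_n},d_*\}$. Then $S_{n,1}=O_P(b\,a^*_{n,1})=o_P(a_n)$. The second coordinate of the limit in (8) is almost surely negative and $b\to\infty$, so $\sqrt nR_n\to-\infty$ in probability.

*Case 3: $q>1$ and $\lambda>1/g_n$.* Here $m\ge n^{1/4}$ and
$$a_n=g_n\sqrt p\,\min\{1,\lambda^{1/q-1/2}\}\ge\sqrt{p\,g_n}.$$
Choose $d\to\infty$ with $e^{20d}\le\min\{m,1/p,g_n\}$, and apply Theorem 3 with $b=d$. Then
$$S_{n,q}\le S_{n,2}=o_P(\sqrt p\,e^{3d})=o_P(a_n),$$
and $\sqrt nR_n\to-\infty$ in probability as in Case 2.

In the equivalence, sufficiency is Theorem 1(a). If $a_n/a^*_{n,q}$ is unbounded, use the above estimators along a subsequence on which it diverges, and return $\psi$ at all other sample sizes.

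**Rate result.** Suppose first that $\lambda\le\ell^{-3/2}$, so that $\lambda\to0$ and $w_n=\lambda^{-1/3}$. Choose $J\to\infty$ with $J^2\epsilon_n\to0$ and $J^4=o(n^{1/3})$, and put $\alpha=(mn)^{-1/3}/J$. Then $m\alpha=\lambda^{2/3}/J\to0$ and $n\alpha\ge n^{1/3}/J$, so Theorem 2 applies. It gives
$$S_{n,1}=O_P(J^{-3/2}\sqrt p),\qquad \Pr(\sqrt nR_n\le-c_0w_n/J^2)\to1.$$

If instead $\lambda>\ell^{-3/2}$, then $w_n=\sqrt\ell$. Apply Theorem 3 with $d=d_*$ and $b=\sqrt{\epsilon_nd_*}$. Then $S_{n,1}=O_P(\sqrt{\epsilon_np})$ and $b/(\epsilon_nw_n)\to\infty$. The claim follows from (8). □

Theorem 4 explains the side condition of DvdL. For $1<q<2$ and $p\to0$, the hypothesis $S_{n,q}=o_P(\sqrt p)$ is sufficient exactly when $p\sqrt n$ is bounded away from zero. The scale $p=n^{-1/2}$ is therefore a true boundary. At $q=2$ no side condition is needed. At $q=1$ no rate at which $p$ tends to zero, however slow, makes the hypothesis sufficient.

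### 4.4 Consequences for risk confidence intervals

**Corollary 1.** *Suppose that Assumption A holds and $p\to0$.*

**Counterexamples.** *If $p\sqrt n\to\infty$, there are two estimators that satisfy (H) and converge to $\psi$ uniformly over covariate values and training sets. For the first,*
$$S_{n,1}=O_P(a^*_{n,1})\qquad\text{and}\qquad \sqrt n(\hat\theta_n-\tilde\theta_n)\Rightarrow\tau Z_1-Z_2^{-2}.$$
*For the second, every interval centered at $\hat\theta_n$ with length $O_P(n^{-1/2})$ covers $\tilde\theta_n$ with probability tending to zero.*

**Necessary and sufficient length.** *For any $c>0$, the interval $\hat\theta_n\pm c\,w_n/\sqrt n$ has coverage tending to one for every estimator satisfying (H). For any deterministic $h_n=o(w_n/\sqrt n)$, the interval $\hat\theta_n\pm h_n$ has coverage tending to zero for some estimator satisfying (H).*

**Proof of Corollary 1.** For the counterexamples, apply Theorem 3 with $d=d_*$, taking $b=2/\pi$ and $b=d_*^{1/4}$, respectively. In both cases $b/\sqrt{d_*}\to0$, so (H) holds. The conclusions follow from (1), (7) and (8).

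Sufficiency of the stated length follows from Theorem 1(b) and $w_n\to\infty$. For necessity, apply the rate result of Theorem 4 with $\epsilon_n=\max\{1,\sqrt n\,h_n\}/w_n$. □

The interval in Equation (45) of DvdL has length $O(n^{-1/2})$, because its variance estimator is a sample variance of bounded losses. It therefore fails for the second estimator, although all the hypotheses of their Theorem 3 hold.

**A single estimator mapping.** Since $W$ is non-atomic, an empirical distribution almost surely determines its sample size. Whenever the training sizes $n-m$ are distinct, our sequence of estimators is thus one mapping $\hat\Psi$. This is the case for leave-one-out. It is also the case for $V$-fold cross-validation with $n=V^3$, where $p\sqrt n=\sqrt V\to\infty$.

To let $n$ range over all integers $n\ge2$, take $B$ uniform among sets of size $\lfloor n^{2/3}\rfloor$. Infinitely many $n$ share their training size with no other sample size. Use the construction at those training sizes, and return $\psi$ at all others. The hypotheses of DvdL then hold along the whole sequence, and their conclusion fails.

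## 5 Discussion

This article has determined how small the split-averaged loss distance must be, in probability, for a cross-validated risk estimator to be asymptotically linear. For bounded losses and balanced schemes, the sufficient rate is $\min\{\sqrt{p/\log(e/p)},\,pn^{1/4}\}$. When $p\to0$, it is also necessary in every regression problem satisfying Assumption A. The logarithmic term reflects Gaussian deviations of a validation average. The polynomial term reflects single rare observations.

The DvdL theorem can be repaired in three ways, each valid without their condition on $p\sqrt n$. One may use the rate $a^*_{n,1}$, average the squared distances as in their Equation (42), or require (H) in expectation as in Bayle et al. (2020). Our examples do not affect their selection theorems, whose finite sample bounds are already in expectation.

The lower bounds have two limitations. First, the estimators are designed to defeat cross-validation at a given distribution. They delimit what a theorem about arbitrary estimators can say, and do not show that common estimators behave this way. In particular, Theorem 3 uses a growing dimension, and we do not know whether (H) and $p\sqrt n\to\infty$ suffice for estimators in a fixed finite-dimensional family. Second, the bounds concern $\hat\theta_n$ itself. Whether a different statistic can estimate $\tilde\theta_n$ at rate $n^{-1/2}$ under (H) alone is not settled here.

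## References

M. Austern and W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.

P. Bayle, A. Bayle, L. Janson, and L. Mackey. Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems*, 33, 2020. arXiv:2007.12671.

G. Ben Arous, L. V. Bogachev, and S. A. Molchanov. Limit theorems for sums of random exponentials. *Probability Theory and Related Fields*, 132:579–612, 2005.

G. Biroli and M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68, 2018.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626, 1981.

S. Dudoit and M. J. van der Laan. Asymptotics of cross-validated risk estimation in estimator selection and performance assessment. U.C. Berkeley Division of Biostatistics Working Paper 126, 2003. Journal version: *Statistical Methodology*, 2:131–154, 2005. Statements and numbers cited here are those of the working paper.

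T. Ebert. *Applications of Recursive Operators to Randomness and Complexity*. PhD thesis, University of California, Santa Barbara, 1998.

B. Fava. Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944, 2026.

E. He and Z. Yan. Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333, 2026.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11:1427–1453, 1999.

E. LeDell, M. Petersen, and M. J. van der Laan. Computationally efficient confidence intervals for cross-validated area under the ROC curve estimates. *Electronic Journal of Statistics*, 9:1583–1607, 2015.

E. Lenglart. Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré B*, 13:171–179, 1977.

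H. W. Lenstra and G. Seroussi. On hats and other covers. *Proceedings of the IEEE International Symposium on Information Theory*, 2002.

R. LePage, M. Woodroofe, and J. Zinn. Convergence to a stable distribution via order statistics. *Annals of Probability*, 9:624–632, 1981.

M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 53:2317–2329, 2007.

I. Nachum, R. Urbanke, and T. Weinberger. The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

I. Nachum, R. Urbanke, and T. Weinberger. Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859, 2026.

H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303, 1970.

A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170:821–845, 2018.

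**Table 1: Thresholds and rates.** The entries give sufficient conditions and upper bounds for bounded losses and balanced schemes. They are sharp under Assumption A when $p\to0$. Here $m=np$ and $\ell=\log(e/p)$. The last column is the scale $w_n/\sqrt n$ of the remainder under (H).

| Validation set size | Threshold for $S_{n,1}$ | Threshold for $S_{n,q}$, $1<q<2$ | Threshold for $S_{n,2}$ | Remainder scale under (H) |
|---|---|---|---|---|
| $m\ge\sqrt n$ | $\sqrt{p/\ell}$ | $\sqrt p$ | $\sqrt p$ | $\sqrt{\ell/n}$ |
| $m\le\sqrt n/\ell^{3/2}$ | $p\,n^{1/4}$ | $(p\sqrt n)^{1/q}n^{-1/4}$ | $\sqrt p$ | $(mn)^{-1/3}$ |
| $m=1$ | $n^{-3/4}$ | $n^{-1/4-1/(2q)}$ | $n^{-1/2}$ | $n^{-1/3}$ |
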